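# A Critical Spectral Exponent for Regularization in Linear Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Merger and Goldt found that weight decay and early stopping reduce overfitting in linear diffusion models when the covariance eigenvalues decay as $i^{-k}$. We determine when these remedies lower the denoising test loss, and what any other method could achieve. We take $N\to\infty$ Gaussian samples in dimension $d$, train by gradient flow from zero weights, and consider noise variances comparable to the eigenvalues of rank of order $N$.

The exponent $k=2$ is critical. At any fixed $d/N$, the limiting test loss of a model that predicts the data decreases throughout training, at all these noise levels, if and only if $k\ge2$. When $d/N\to\infty$ and $k>1$, even oracle tuning of the two remedies gains nothing for a model that predicts the noise. For $k\geq2$ it gains nothing for any target between data and noise. In the same limit we compute the minimax loss over all denoisers, linear or not, when the eigenvectors are unknown. The unregularized linear model attains it if and only if $k=2$.

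## 1 Introduction

A linear diffusion model sees its training set only through the empirical covariance, so its overfitting can be computed. Merger and Goldt [1] did this for hierarchical spectra $\lambda_i\propto i^{-k}$. They concluded that weight decay and early stopping mitigate overfitting, and that a larger $k$ widens the window for stopping. They also saw numerically that the loss for predicting the data shows much less overfitting than the loss for predicting the noise. This leaves open how much the remedies can gain, and how the gain depends on $k$ and on the prediction target.

Later work has refined the description of linear denoisers. Wang, Zavatone-Veth and Pehlevan [2] showed that finite data renormalize the noise level, and Ghane, Akhtiamov and Hassibi [3] computed denoising performance for $d\propto N$. Farghly et al. [4] showed that early stopping prevents the test loss from exploding at small noise. The advantage of predicting the data has been attributed to low-dimensional structure and to network bottlenecks [5, 6]. In supervised kernel regression, there are criteria for when zero ridge is optimal under power laws [7] and for when early stopping helps [8]. These depend on a target function and on label noise, whereas the denoising problem is specified by the spectrum and the noise level.

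The closest statistical result is the formula of Ledoit and Péché [9] for the true variance along a sample eigenvector. It gives the best estimator that keeps the sample eigenvectors, for bounded spectra and $d\propto N$. We extend it to power laws, including $d\gg N$, and find the sign of the correction it prescribes. To our knowledge, the resulting threshold has not been identified before.

For Gaussian power-law data, zero initial weights and noise on the scale of $\lambda_N$, our contributions as $N\to\infty$ are:

- At every ratio $d/N$, data prediction benefits from early stopping or weight decay at some noise level if and only if $k<2$ (Theorem 3).
- For $d\gg N$ and $k>1$, noise prediction does not benefit from them. For $k\ge2$, no intermediate target does either (Theorem 4).
- For $d\gg N$ and $k>1$, we give a sharp lower bound for all denoisers. The unregularized linear model meets it exactly when $k=2$ (Theorem 5). At a suitable noise level, its excess loss is suboptimal by an unbounded factor as $k\downarrow1$ or $k\to\infty$ (Corollary 6).

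We first describe the model and then the results. The proofs are in the appendices.

## 2 Linear diffusion models

The training data are $x_1,\dots,x_N\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, and $\Sigma_0=\frac1N\sum_jx_jx_j^{\rm T}$. We choose units in which $\Sigma$ has eigenvalues
$$\lambda_i=(N/i)^k,\qquad i=1,\dots,d,\qquad k>0 .$$
Limits are taken as $N\to\infty$ with $d/N\to\delta\in(0,\infty]$. **Whenever $\delta=\infty$ we assume $k>1$.**

A rescaled noisy sample is $y=x+\sqrt s\,\epsilon$, with $\epsilon\sim\mathcal N(0,\mathrm{Id})$. In the notation of [1], $s=(1-\bar\alpha_t)/\bar\alpha_t$. We keep $s>0$ fixed in the units above, so that of order $N$ modes lie above the noise. The test loss of a denoiser $f$, given the training set, is
$$L=\tfrac1N\,\mathbb E_{x,\epsilon}\|x-f(y)\|^2 .$$
The corresponding loss on the noise is $L/s$, so the two rank denoisers identically at each noise level.

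The linear model is $f(y)=(\beta\,\mathrm{Id}+W)y$, with a separate $W$ for each noise level. The fixed number $\beta\in[0,1]$ encodes the target. Data prediction has $\beta=0$, noise prediction has $\beta=1$, and velocity prediction lies between them. We start from $W=0$ and run gradient flow for a time $\tau\in[0,\infty]$ on
$$\frac1{2N}\sum_j\mathbb E_\epsilon\|x_j-f(x_j+\sqrt s\,\epsilon)\|^2+\frac\gamma2\operatorname{Tr}WW^{\rm T},\qquad\gamma\ge0 .$$
Constant factors on the input or output of $W$ only rescale $\tau$ and $\gamma$. The equivalence of the two objectives in [1] assumes matched initializations. Starting each network from zero weights does not match them.

The flow is $\dot W=\Sigma_0-(\beta+W)(\Sigma_0+s)-\gamma W$. Its solution is a spectral filter $f(y)=v(\Sigma_0)y$, with
$$v=(1-\kappa)v_0+\beta\kappa,\qquad v_0(\ell)=\frac{\ell}{\ell+s},\qquad \kappa(\ell)=\frac{\gamma+(\ell+s)e^{-\tau(\ell+s+\gamma)}}{\ell+s+\gamma}. \tag{1}$$
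We write $L(\beta,\tau,\gamma)$ for its test loss, and $L_0$ for that of the fully trained, unregularized filter $v_0$.

## 3 Hierarchical spectra and regularization

**The sign of the sampling error decides whether regularization helps.** Let $\ell_i,e_i$ be the eigenvalues and eigenvectors of $\Sigma_0$. Let $\xi_i=e_i^{\rm T}\Sigma e_i$ be the variance of fresh data along $e_i$. A filter with values $v_i=v(\ell_i)=v_0(\ell_i)+w_i$ has
$$L=\frac1N\sum_i\big[\xi_i(1-v_i)^2+sv_i^2\big]=L_0+\frac1N\sum_i\Big[(\xi_i+s)w_i^2+2s\,w_i\,\frac{\ell_i-\xi_i}{\ell_i+s}\Big]. \tag{2}$$
Regularizing a data predictor makes $w_i\le0$, which can help only on modes with $\xi_i<\ell_i$. Regularizing a noise predictor makes $w_i\ge0$, which can help only on modes with $\xi_i>\ell_i$.

To compare $\xi_i$ with $\ell_i$, let $\nu$ be the image of Lebesgue measure on $(0,\delta)$ under $u\mapsto u^{-k}$, and put
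$$h(\zeta)=\int\frac{\lambda\,d\nu(\lambda)}{\lambda-\zeta}.$$
Define $r>0$ by $h(-r)=1$ if $\delta>1$, and set $r=0$ otherwise. The following lemma is the formula of [9] in our setting.

**Lemma 1.** *There are a nonzero absolutely continuous measure $\mu$ on $(0,\infty)$, of mass at most one, and a function $\xi$ such that, in $L^1$,*
$$\frac1N\sum_iF(\ell_i)\to\int F\,d\mu,\qquad \frac1N\sum_i\xi_iG(\ell_i)\to rG(0)+\int\xi G\,d\mu$$
*whenever $F$ and $(1+\ell)G$ are continuous on $[0,\infty]$ and $F(0)=0$. For $\mu$-almost every $\ell$ there is a $\zeta$ in the upper half-plane $\mathbb C^+$ with*
$$\ell=\zeta(1-h(\zeta)),\qquad \frac{d\mu}{d\ell}=\frac{\operatorname{Im}\zeta}{\pi|\zeta|^2},\qquad \xi(\ell)=\frac{|\zeta|^2}{\ell}. \tag{3}$$

Thus $r$ is the variance, divided by $N$, that lies in the nullspace of $\Sigma_0$.

**The sampling error changes sign at $k=2$.**

**Proposition 2.** *The following statements hold for $\mu$-almost every $\ell$. If $k\ge2$, then $\xi(\ell)\ge\ell$ for every $\delta$, strictly unless $(k,\delta)=(2,\infty)$. If $\delta=\infty$, then with $\theta=\pi-\arg\zeta\in(0,\pi)$,*
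$$\frac{\xi(\ell)}{\ell}=\frac{\sin^2(\theta-\theta/k)}{\sin^2(\theta/k)} . \tag{4}$$
*This ratio is less than one for $k<2$, equal to one for $k=2$, and greater than one for $k>2$.*

Formula (4) uses the same parametrization as Biane's description of free stable laws [11]. The simplicity of the case $k=2$ is related to the optimality of linear shrinkage for inverse Wishart covariances [10], whose leading eigenvalues decay as $i^{-2}$ in the square case.

**Data prediction overfits only below $k=2$.** For $\beta=0$ and fixed $\tau\in(0,\infty]$, $\gamma\ge0$, Lemma 1 gives
$$L(0,\tau,\gamma)\to\mathcal L(\tau,\gamma):=r+\int\big[\xi(1-v)^2+sv^2\big]d\mu .$$
We write $\mathcal L_0=\mathcal L(\infty,0)$ for the limit of $L_0$.

**Theorem 3.**

*(a) Let $k\ge2$. For every $\delta$ and $s$, the loss $\mathcal L(\tau,\gamma)$ is strictly decreasing in $\tau$ and strictly increasing in $\gamma$. Moreover, $\inf_{\tau,\gamma}L(0,\tau,\gamma)\to\mathcal L_0$ in probability.*

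*(b) Let $k<2$ and $\delta<\infty$. Then $\inf_\tau\mathcal L(\tau,0)<\mathcal L_0$ for all sufficiently large $s$, and $\inf_\gamma\mathcal L(\infty,\gamma)<\mathcal L_0$ for an unbounded set of $s$.*

*(c) Let $1<k<2$ and $\delta=\infty$. Then both inequalities in (b) hold for every $s$.*

The infimum in (a) is taken before the limit. It therefore covers choices of $\tau$ and $\gamma$ that depend on $N$, on the training set and on $\Sigma$ itself.

**The nullspace blocks the other targets.** For $k>2$, equation (2) calls for $w_i>0$, and regularizing a noise predictor provides this. However, it raises the filter most on the nullspace, which then lets noise through in at least $d-N$ directions. The resulting limit on the gain needs no assumption on the spectrum.

**Theorem 4.** *For any data distribution with finite second moments, any training set with $N<d$, and all $\beta\in(0,1]$, $\tau$, $\gamma$,*
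$$\frac1{L(\beta,\tau,\gamma)}\le\min\Big\{\frac1{L_0}+\frac{N}{\beta^2s(d-N)},\ \ \frac1{L(0,\tau,\gamma)}+\frac{N}{s(d-N)}\Big\}. \tag{5}$$
*Consequently, for Gaussian power-law data with $\delta=\infty$, the following limits hold in probability:*

- *for every $k>1$ and fixed $\beta>0$, $\ \inf_{\tau,\gamma}L(\beta,\tau,\gamma)\to\mathcal L_0$;*
- *for every $k\ge2$, $\ \inf_{\beta\in[0,1],\tau,\gamma}L(\beta,\tau,\gamma)\to\mathcal L_0$.*

## 4 Comparison with arbitrary non-linear models

**At $k=2$ no denoiser improves on the unregularized model.** A learner is any rule, possibly randomized, that maps the training set to a measurable denoiser. It may know $s$ and all the eigenvalues of $\Sigma$. Its risk is the supremum of $\mathbb EL$ over the eigenvectors of $\Sigma$.

**Theorem 5.** *Let $\delta=\infty$ and $k>1$. The infimum of the risk over all learners converges to*
$$\mathcal L_*=r+\int\frac{s\xi}{\xi+s}\,d\mu=\mathcal L_0-\int\frac{s^2(\xi-\ell)^2}{(\xi+s)(\ell+s)^2}\,d\mu , \tag{6}$$
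*and linear spectral filters approach this value. For every $s$, we have $\mathcal L_*=\mathcal L_0$ if and only if $k=2$. In that case*
$$\mathcal L_*=\frac{\pi^2}8+\frac\pi2\sqrt{s+\frac{\pi^2}{16}} .$$

**Away from $k=2$ the possible improvement is unbounded.** A learner that knows $\Sigma$ has limiting loss $\mathcal L_{\rm pop}=s\,h(-s)$. We measure excess loss from this value.

**Corollary 6.** *Let $\delta=\infty$ and $s=r$. Then*
$$\frac{\inf_\gamma\mathcal L(\infty,\gamma)-\mathcal L_{\rm pop}}{\mathcal L_0-\mathcal L_{\rm pop}}\to0\quad(k\downarrow1),\qquad\qquad \frac{\mathcal L_*-\mathcal L_{\rm pop}}{\mathcal L_0-\mathcal L_{\rm pop}}\to0\quad(k\to\infty).$$

At both ends, almost all of the excess loss is avoidable. Near $k=1$, weight decay removes it from a data predictor and does nothing for a noise predictor. At large $k$, a suitable spectral filter removes it, while no choice of $\beta,\tau,\gamma$ removes any positive fraction.

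## 5 Discussion

For $d\gg N$, the table records which methods lower the limiting test loss below that of the unregularized model.

| Method | $1<k<2$ | $k=2$ | $k>2$ |
|---|---|---|---|
| Early stopping or weight decay, predicting the data | yes | no | no |
| Early stopping or weight decay, predicting the noise | no | no | no |
| Best possible learner | yes | no | yes |

These results are compatible with the experiments of [1], which use moderate $d/N$. For finite $\delta$ and $k\ge2$, equation (2) and Proposition 2 show that a small weight decay does help a noise predictor. Theorem 4 shows that the gain is $O(N/d)$ as the dimension grows.

Our statements concern the denoising loss at noise levels comparable to $\lambda_N$. Apart from (5), they do not cover noise levels on other scales, or non-Gaussian data. They also do not concern the sampling divergence $\mathrm{DKL}(\rho_N|\rho)$ of [1]. For $N<d$, that divergence is finite only if the sampler puts some variance in the nullspace.

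## A Learning dynamics and proof of Theorem 4

Put $a=\ell+s+\gamma$. Then
$$\kappa=e^{-\tau a}+\gamma\int_0^\tau e^{-ta}dt=1-(\ell+s)\int_0^\tau e^{-ta}dt .$$
The first form shows that $\kappa\ge0$ and that $\kappa$ is nonincreasing in $\ell$. The second shows that $\kappa\le1$, that $\kappa$ strictly decreases in $\tau$, and that it strictly increases in $\gamma$ when $\tau>0$.

Write $\kappa_0=\kappa(0)$, $a_0=s+\gamma$ and $S=s(d-N)/N$. Equation (2) holds for any distribution with second-moment matrix $\Sigma$. From (1),
$$1-v\ge(1-\kappa_0)(1-v_0),\qquad v\ge(1-\kappa_0)v_0 .$$
On the nullspace, $v_0=0$ and $v=\beta\kappa_0$. Hence
$$L(\beta,\tau,\gamma)\ge(1-\kappa_0)^2L_0+\kappa_0^2\beta^2S .$$
Since $\min_b[(1-b)^2A+b^2B]=(1/A+1/B)^{-1}$, the first bound in (5) follows.

For the second bound, let $u=1-(1-\kappa)v_0$, so that $1-u$ is the data-prediction filter. As functions of $\tau$,
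$$\dot u=a_0-au,\qquad\dot\kappa=\gamma-a\kappa,\qquad\dot\kappa_0=\gamma-a_0\kappa_0,$$
and all three start at $1$. Thus $D=\kappa_0u-\kappa$ starts at $0$ and satisfies
$$\dot D=-aD+(a_0\kappa_0-\gamma)(1-u)=-aD+se^{-\tau a_0}(1-u)\ge-aD .$$
Therefore $\kappa\le\kappa_0u$. It follows that $1-v=u-\beta\kappa\ge(1-\beta\kappa_0)u$, and also $v\ge1-u$. Treating the nullspace as before gives
$$L(\beta,\tau,\gamma)\ge(1-\beta\kappa_0)^2L(0,\tau,\gamma)+(\beta\kappa_0)^2S,$$
which proves the second bound.

When $\delta=\infty$, we have $S\to\infty$ and $L_0\to\mathcal L_0\in(0,\infty)$. Both infima in the theorem are at most $L_0$. The first limit now follows from the first bound, and the second from the second bound and Theorem 3(a). ∎

## B Spectral limits

### B.1 Proof of Lemma 1

The argument also applies to *bounded spectra*: eigenvalues in a fixed compact subset of $(0,\infty)$, with $\frac1N\sum_i\delta_{\lambda_i}$ converging weakly to a measure $\nu$ of finite mass $\delta$. Appendix D uses that case.

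**Resolvents.** We may take $\Sigma$ diagonal. The nonzero eigenvalues of $\Sigma_0$ are those of the $N\times N$ matrix $K=\frac1N\sum_i\lambda_ig_ig_i^{\rm T}$, where the $g_i$ are independent standard Gaussian vectors. Fix $t>0$, let $K_{(i)}$ omit the $i$th term, and set
$$m_N=\tfrac1N\operatorname{Tr}(K+t)^{-1},\qquad q_i=\tfrac1Ng_i^{\rm T}(K_{(i)}+t)^{-1}g_i .$$
The Woodbury identity gives
$$\big[(\Sigma_0+t)^{-1}\big]_{ii}=\frac1{t(1+\lambda_iq_i)},\qquad 1-tm_N=\frac1N\sum_i\frac{\lambda_iq_i}{1+\lambda_iq_i}. \tag{7}$$

Two estimates hold outside an event of probability exponentially small in $N$.

First, for fixed $\varepsilon>0$, we have $|q_i-m_N|\le\varepsilon$ for all $i\le\min(d,N^2)$. Indeed, given $K_{(i)}$, the quadratic form $q_i$ has a matrix of norm at most $1/(Nt)$, and its mean is within $1/(Nt)$ of $m_N$.

Second, $m_N$ is bounded below. The weighted chi-square variable $Z=N^{-2}\sum_{i>N/2}\lambda_i\|g_i\|^2$ has bounded mean and weights $O(N^{-2})$, so it is bounded outside such an event. The other terms of $K$ have total rank at most $N/2$. Hence at least $N/4$ eigenvalues of $K$ are at most $4Z$.

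Indices $i>N^2$ occur only when $\delta=\infty$. They are negligible, because $\frac1N\sum_{i>N^2}\lambda_i\to0$ and $\mathbb Eq_i\le1/t$. Passing from Riemann sums to integrals in (7) now yields
$$tm_N+h(-1/m_N)\to1\quad\text{in probability}.$$
The function $m\mapsto tm+h(-1/m)$ increases strictly from $0$ to $\infty$. So there is a unique $\omega=\omega(t)>0$ with $t=\omega(1-h(-\omega))$, and (7) gives
$$m_N\to\frac1\omega,\qquad \frac1N\sum_i\frac{\xi_i}{\ell_i+t}=\frac1N\operatorname{Tr}\Sigma(\Sigma_0+t)^{-1}\to\frac{\omega\,h(-\omega)}{t}=\frac\omega t-1 . \tag{8}$$
The second quantity is bounded outside the exceptional event and is always at most polynomial in $N$. Both limits therefore hold in $L^1$.

**Limit measures.** The functions $(1+\ell)/(t+\ell)$, $t>0$, span a dense subspace of $C[0,\infty]$. Hence the spectral law of $K$ converges to a measure $\underline\mu$, and $\frac1N\sum_i\xi_i\delta_{\ell_i}$ converges to a measure $\sigma$, against the test functions of the lemma. No mass escapes to infinity, since $\omega/t\to1$ as $t\to\infty$. Also $\sigma(\{0\})=\omega(0+)=r$. Let $\mu$ be the restriction of $\underline\mu$ to $(0,\infty)$. It is nonzero because $t/\omega<1$, and it has mass one when $r>0$.

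Put $m(z)=\int d\underline\mu/(\ell-z)$ and $\zeta(z)=-1/m(z)$. Analytic continuation of (8) gives, for $z\in\mathbb C^+$,
$$z=\zeta(1-h(\zeta)),\qquad\int\frac{d\sigma}{\ell-z}=\frac\zeta z-1 .$$
The imaginary part of the first equation reads
$$\operatorname{Im}z=(1-J(\zeta))\operatorname{Im}\zeta,\qquad J(\zeta)=\int\frac{\lambda^2d\nu}{|\lambda-\zeta|^2}, \tag{9}$$
so $J(\zeta(z))<1$.

Let $B(R)=\int\min(1,2\lambda/R)\,d\nu$. Split the integral defining $h$ at $\lambda=|\zeta|/2$ and apply Cauchy–Schwarz to the upper part. This gives $|h(\zeta)|\le B(|\zeta|)+B(|\zeta|)^{1/2}$. Now $B(R)\to0$ as $R\to\infty$, and $RB(R)\to0$ as $R\to0$. So $\zeta\to\infty$ forces $z\to\infty$, and $\zeta\to0$ forces $z\to0$.

Both Stieltjes transforms are therefore bounded near each point of $(0,\infty)$, and both measures are absolutely continuous there. With $\zeta=\zeta(\ell+i0)$, their densities are $\operatorname{Im}\zeta/(\pi|\zeta|^2)$ and $\operatorname{Im}\zeta/(\pi\ell)$. Taking the ratio proves (3). ∎

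### B.2 Proof of Proposition 2

Let $\zeta$ satisfy (3), and put $R=|\zeta|$, so that $\xi/\ell=(R/\ell)^2$. By (9), $J(\zeta)=1$. The imaginary part of $\ell/\zeta=1-h(\zeta)$ gives $\ell=R^2\int\lambda|\lambda-\zeta|^{-2}d\nu$. Hence
$$1-\frac\ell R=\int\frac{\lambda(\lambda-R)}{|\lambda-\zeta|^2}\,d\nu .$$
Write $d\nu=\lambda^{-3/2}P(\lambda)\,d\lambda$, where
$$P(\lambda)=k^{-1}\lambda^{1/2-1/k}\,\mathbf 1\{\lambda>\delta^{-k}\}.$$
On $(0,R)$ substitute $\lambda\mapsto R^2/\lambda$, using $|R^2/\lambda-\zeta|=(R/\lambda)|\lambda-\zeta|$. The result is
$$1-\frac\ell R=\int_R^\infty\frac{\lambda-R}{\sqrt\lambda\,|\lambda-\zeta|^2}\,\Big[P(\lambda)-P(R^2/\lambda)\Big]\,d\lambda .$$

If $k\ge2$, then $P$ is nondecreasing and the bracket is nonnegative. It is positive for large $\lambda$ unless $(k,\delta)=(2,\infty)$, in which case it vanishes identically. If $k<2$ and $\delta=\infty$, then $P$ is strictly decreasing and the bracket is negative. This proves all the sign claims.

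For $\delta=\infty$, direct integration gives
$$h(\zeta)=(-r/\zeta)^{1/k},\qquad r=\Big(\frac{\pi/k}{\sin(\pi/k)}\Big)^k, \tag{10}$$
so $\arg h=\theta/k$. Multiply $\ell/\zeta=1-h$ by $e^{-i\theta/k}$ and take imaginary parts. This yields $(\ell/R)\sin(\theta-\theta/k)=\sin(\theta/k)$, which is (4). ∎

## C Proof of Theorem 3

**Part (a).** The integrand of $\mathcal L$ equals
$$\frac{s\xi}{\xi+s}+(\xi+s)\Big(v-\frac{\xi}{\xi+s}\Big)^2. \tag{11}$$
By Proposition 2, $v=(1-\kappa)v_0\le v_0\le\xi/(\xi+s)$. By Appendix A, $v$ strictly increases in $\tau$ and strictly decreases in $\gamma$. This proves the monotonicity.

For the infimum, put $w_i=-\kappa(\ell_i)v_0(\ell_i)$ in (2) and drop the quadratic term. Since $\kappa$ is nonincreasing with values in $[0,1]$, it is an average of indicators of initial intervals $I$ of $[0,\infty)$, possibly empty. Thus, simultaneously for all $\tau,\gamma$,
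$$L(0,\tau,\gamma)-L_0\ge\inf_I\frac{2s}N\sum_{\ell_i\in I}\frac{\ell_i(\xi_i-\ell_i)}{(\ell_i+s)^2}.$$
The sum is a difference of two positive measures evaluated on $I$. By Lemma 1, each converges weakly on $[0,\infty]$, in probability, to a finite measure without atoms. The convergence is therefore uniform in $I$. The limit $2s\int_I\ell(\xi-\ell)(\ell+s)^{-2}d\mu$ is nonnegative for every $I$. Since also $\inf_{\tau,\gamma} L\le L_0$, the claim follows.

For the remaining parts we use the limit of (2):
$$\mathcal L(\tau,\gamma)-\mathcal L_0=\int\frac{(\xi+s)\ell^2\kappa^2}{(\ell+s)^2}\,d\mu+2s\int\frac{\ell(\xi-\ell)\,\kappa}{(\ell+s)^2}\,d\mu . \tag{12}$$
In particular,
$$\partial_\gamma\mathcal L(\infty,\gamma)\big|_{\gamma=0}=2s\int\frac{\ell(\xi-\ell)}{(\ell+s)^3}\,d\mu. \tag{13}$$
Differentiation under the integral is justified by $\int(\xi+\ell)(1+\ell)^{-1}d\mu<\infty$.

**Part (b).** By (8),
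$$\Psi(t):=r+\int\frac{t(\xi-\ell)}{\ell+t}\,d\mu=\frac{(\omega-t)^2}{\omega}=\Big(\int_0^\delta\frac{\sqrt\omega\,du}{1+\omega u^k}\Big)^2 .$$
The last integrand is at most $u^{-k/2}$, which is integrable on $(0,\delta)$ because $k<2$. So $\Psi>0$, and $\Psi(t)\to0$ as $t\to\infty$ by dominated convergence.

Such a function cannot be concave on a half-line. The derivative (13) equals $-s\Psi''(s)$, so it is negative for an unbounded set of $s$. This proves the claim for weight decay.

Nor can $\Psi$ be nondecreasing. By Fubini's theorem,
$$\Psi'(t)=\int_0^\infty\tau e^{-\tau t}E(\tau)\,d\tau,\qquad E(\tau)=\int\ell(\xi-\ell)e^{-\tau\ell}d\mu ,$$
so $E(\tau_1)<0$ for some $\tau_1>0$. Insert $\kappa=e^{-\tau_1(\ell+s)}$ in (12). Dominated convergence gives
$$se^{\tau_1s}\big(\mathcal L(\tau_1,0)-\mathcal L_0\big)\to2E(\tau_1)<0\qquad(s\to\infty).$$

**Part (c).** Here $\xi<\ell$ almost everywhere, so (13) is negative for every $s$. For early stopping, let $\ell_-=\inf\operatorname{supp}\mu$ and $\kappa=e^{-\tau(\ell+s)}$. As $\tau\to\infty$, the first term of (12) is $O(e^{-2\tau(\ell_-+s)})$. Restricting the second to $\ell\le\ell_-+s/2$ shows that it is at most $-ce^{-\tau(\ell_-+3s/2)}$ for some $c>0$. The sum is negative for large $\tau$. ∎

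## D Proof of Theorem 5

We use the following standard facts [13]. For a finite measure $\nu$ with compact support in $(0,\infty)$ and for $z\in\mathbb C^+$, the equation $z=\zeta(1-h(\zeta))$ has exactly one solution in $\mathbb C^+$. Moreover, $m=-1/\zeta$ extends continuously to $\mathbb R\setminus\{0\}$.

### D.1 The Bayes risk for bounded spectra

Consider a bounded spectrum with $c:=\delta-1>0$, and give $\Sigma$ Haar-distributed eigenvectors. The usual bounds on the extreme singular values of a Gaussian matrix show that $\mu$ has compact support in $(0,\infty)$. Put $\bar\mu=\mu+c\,\delta_0$ and $\xi(0)=r/c$. We claim that
$$\inf_{\text{learners}}\mathbb EL\to\int\frac{s\xi}{\xi+s}\,d\bar\mu . \tag{14}$$
The proof shows that the score of the posterior predictive law is asymptotically linear. Write $\mathcal D$ for the training set and $A=\Sigma^{-1}$.

**Step 1: the posterior precision is ordered.** The posterior density with respect to the prior is proportional to $\exp(-\frac N2\operatorname{Tr}A\Sigma_0)$. It is invariant under conjugation by orthogonal matrices that commute with $\Sigma_0$. Hence $\mathbb E[A\mid\mathcal D]=\sum_ip_ie_ie_i^{\rm T}$ for bounded numbers $p_i$.

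Work in the basis $(e_i)$. Swapping $e_i$ and $e_j$ preserves the prior and lowers $\operatorname{Tr}A\Sigma_0$ by $(\ell_i-\ell_j)(A_{ii}-A_{jj})$. Pairing each $A$ with its swap shows that $\ell_i\geq\ell_j$ implies $p_i\le p_j$. Order preservation of this kind goes back to Sheena and Takemura [12].

**Step 2: the ordering gives strong convergence.** By (7), in probability,
$$\frac1N\operatorname{Tr}A(\Sigma_0-z)^{-1}\to-m(z)^2+\frac{c\,m(z)-\int\lambda^{-1}d\nu}{z}\qquad(z<0).$$
By Stieltjes inversion, the limit of $\frac1N\sum_iA_{ii}\delta_{\ell_i}$ on $(0,\infty)$ is $p\,d\mu$, where
$$p(\ell)=c/\ell-2\operatorname{Re}m(\ell).$$

Order the $\ell_i$ decreasingly, and let $Q$ be the decreasing quantile function of $\mu$. The $A_{ii}$ are bounded and $\mu$ has no atoms. Taking conditional expectations therefore gives
$$\frac1N\sum_{i\le uN}p_i\to\int_0^up(Q(u'))\,du'\quad\text{in }L^1,\qquad 0<u<1 .$$
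By Step 1, the linear interpolation of the left side is convex in $u$. Convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. So $p_{\lceil uN\rceil}\to p(Q(u))$ in probability for almost every $u$. Since the $p_i$ and $\mathbb E\ell_1^2$ are bounded,
$$\frac1N\,\mathbb E\sum_i\ell_ip_i^2\to\int\ell p^2\,d\mu. \tag{15}$$

**Step 3: a contour identity.** Let $H(z)=zm(z)\,(m(z)-c/z)^2$. Using $1/\xi=\ell|m|^2$ and expanding gives, for $\ell>0$,
$$\operatorname{Im}H(\ell+i0)=(\ell p^2-1/\xi)\operatorname{Im}m(\ell).$$
The function $H$ is analytic off $\operatorname{supp}\mu\cup\{0\}$ and has continuous boundary values on $\operatorname{supp}\mu$. It is $O(z^{-2})$ at infinity, and it has a simple pole at $0$ with residue $c^2m(0)=c^2/r$. Cauchy's theorem gives $\frac1\pi\int_0^\infty\operatorname{Im}H\,d\ell=c^2/r=c/\xi(0)$. Equivalently,
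$$\int\ell p^2\,d\mu=\int\frac{d\bar\mu}{\xi}. \tag{16}$$

**Step 4: the predictive score is nearly linear.** Let $\hat\rho$ be the density of a fresh sample $x$ given $\mathcal D$. Then
$$\nabla\log\hat\rho(x)=-\mathbb E[A\mid\mathcal D,x]\,x.$$
The $N+1$ samples are exchangeable. So $\mathbb E\|\nabla\log\hat\rho(x)\|^2$ equals $\mathbb E\sum_i\ell_ip_i^2$ computed for $N+1$ samples.

The function $1/\xi$ is continuous and positive on the compact support of $\bar\mu$. Extend it to a positive continuous function $g$ on $[0,\infty]$. Set $\Gamma=g(\Sigma_0)$ and $\Delta=\nabla\log\hat\rho(x)+\Gamma x$. Integration by parts gives
$$\mathbb E\|\Delta\|^2=\mathbb E\|\nabla\log\hat\rho\|^2-2\,\mathbb E\operatorname{Tr}\Gamma+\mathbb E\operatorname{Tr}\Gamma^2\Sigma .$$
Divided by $N$, each of the three expectations tends to $\int d\bar\mu/\xi$, by (15), (16) and Lemma 1. Hence $\mathbb E\|\Delta\|^2=o(N)$.

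The density of $x$ given $(\mathcal D,y)$ is proportional to $\hat\rho(x)e^{-\|y-x\|^2/(2s)}$. Its score has mean zero, which rearranges to
$$\mathbb E[x\mid\mathcal D,y]=(\mathrm{Id}+s\Gamma)^{-1}\big(y+s\,\mathbb E[\Delta\mid\mathcal D,y]\big).$$
The Bayes denoiser thus differs from the filter $v=1/(1+sg)$ by $o(N)$ in mean square. On the support of $\bar\mu$, this filter equals $\xi/(\xi+s)$. Equations (2) and (11) now give (14).

### D.2 The lower bound for power laws

The risk of a learner is at least its average over Haar-distributed eigenvectors. Fix $M\ge2$ and reveal all eigenvectors except those with $N/M<i\le MN$. Count only the error in the span of the unrevealed ones. Given the revealed vectors, the components of the data outside this span are independent of everything inside it, and the remaining eigenvectors are Haar distributed within it.

So (14) applies, with $\nu_M$ the image of Lebesgue measure on $(1/M,M)$ and $c_M=M-1/M-1$. The lower limit of the minimax risk is at least
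$$\frac{s\,r_M}{s+r_M/c_M}+\int\frac{s\xi_M}{\xi_M+s}\,d\mu_M. \tag{17}$$
As $M\to\infty$, we have $h_M\to h$ locally uniformly off $[0,\infty)$. Hence $r_M\to r$, and the first term of (17) tends to $r$.

For the second term, fix $\ell$ and $\zeta\in\mathbb C^+$ as in (3). By Hurwitz's theorem, the map $\Phi_M(\zeta')=\zeta'(1-h_M(\zeta'))$ takes the value $\ell$ at points $\zeta_M\to\zeta$. By (9), $J_M(\zeta_M)=1$. Since $J_M$ strictly decreases with the imaginary part of its argument, $\Phi_M(\zeta_M+i\varepsilon)\in\mathbb C^+$ for $\varepsilon>0$. The uniqueness and continuity quoted above then identify $\zeta_M$ as the boundary value at $\ell$ for $\nu_M$.

Consequently, $\xi_M(\ell)$ and the density of $\mu_M$ converge to $\xi(\ell)$ and the density of $\mu$, for $\mu$-almost every $\ell$. By Fatou's lemma, the lower limit of (17) is at least $\mathcal L_*$.

### D.3 Attainment

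Take $v=v_0+w$, with $w$ continuous and compactly supported in $(0,\infty)$. The law of its loss does not depend on the eigenvectors of $\Sigma$. By Lemma 1 and (11), its risk tends to
$$\mathcal L_*+\int(\xi+s)\Big(v-\frac\xi{\xi+s}\Big)^2d\mu .$$
Setting $w=0$ gives the second expression in (6). Such functions $w$ are dense in $L^2((\xi+s)\,d\mu)$, so the integral can be made arbitrarily small. By Proposition 2, the gap in (6) vanishes exactly when $k=2$. Its value of $\mathcal L_*$ is computed in Appendix E. ∎

## E Closed forms and proof of Corollary 6

Let $\delta=\infty$ and $t=s+\gamma$. Differentiating the limiting transforms in (8) with respect to $t$ gives
$$\mathcal L(\infty,\gamma)=\omega-t\omega'+s\Big(1-\frac{2t}\omega+\frac{t^2\omega'}{\omega^2}\Big).$$
Put $\eta=h(-\omega)\in(0,1)$. By (10), $\omega=r\eta^{-k}$ and $\omega'=k/(k-(k-1)\eta)$. Therefore
$$\mathcal L(\infty,\gamma)=s\eta^2+\frac{r\eta^{1-k}+(k-1)s\,\eta(1-\eta)^2}{k-(k-1)\eta},\qquad s+\gamma=r\eta^{-k}(1-\eta). \tag{18}$$

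For $k=2$ and $\gamma=0$, this reduces to $\mathcal L_0=r/\eta=r/2+\sqrt{rs+r^2/4}$, with $r=\pi^2/4$. This is the value stated in Theorem 5.

Now take $s=r$, so that $\mathcal L_{\rm pop}=r$. The choice $\gamma=0$ corresponds to $\eta^k=1-\eta$, and smaller values of $\eta$ correspond to $\gamma>0$.

As $k\downarrow1$, equation (18) gives $\mathcal L/r\to1+\eta^2$, locally uniformly in $\eta\in(0,1)$. At $\gamma=0$ we have $\eta\to\frac12$, so $\mathcal L_0/r\to\frac54$. Choosing $\eta$ arbitrarily small, and using $\mathcal L\ge\mathcal L_{\rm pop}$, shows that $\inf_\gamma\mathcal L(\infty,\gamma)/r\to1$. This proves the first limit.

For $k\ge3$ and $\gamma=0$, the relation $1-\eta=\eta^k\le e^{-k(1-\eta)}$ implies $1-\eta\le(\ln k)/k$. Hence
$$\frac{\mathcal L_0}r\ge\frac{\eta}{(1-\eta)\big(k(1-\eta)+\eta\big)}\ge\frac{k-\ln k}{(1+\ln k)\ln k}\to\infty .$$
On the other hand, (6) gives $\mathcal L_*\le r+s=2r$. This proves the second limit. ∎
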